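# SHARP CONVERGENCE EXPONENTS FOR LIPSCHITZ REGULARIZED LEARNING WITH MANY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oberman & Calder (2018) showed that, on dirty labels, minimizers of the Lipschitz regularized training loss approach a continuum minimizer. For $n$ samples from an $m$-dimensional manifold, their bound on the squared $L^2$ error is $(\log n/n)^{1/(m+2)}$. We determine how far the exponent can be raised, for Euclidean norms and a positive Lipschitz density on a closed manifold with $m\ge3$. For every $C^2$ strongly convex loss, and soft labels on four or more classes, the worst-case error is of order $n^{-2/(2m-1)}$, up to a logarithm when $m=3$. For a particular strongly convex loss with a corner, and labels with a sufficiently large Lipschitz constant, it is of order $n^{-1/m}$.

## 1 INTRODUCTION

When the labels have a larger Lipschitz constant than the regularizer allows, a Lipschitz regularized model converges to the solution $u^*$ of a variational problem instead of the label function. Oberman & Calder (2018, Theorem 2.11) bound the squared error by the discrepancy of the sample over all Lipschitz functions. They obtain the exponent $1/(m+2)$, and observe that the optimal discrepancy exponent is $1/m$. A sharp discrepancy bound, however, need not be a sharp error bound.

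*Problem* 1.1. [Optimal rate for dirty labels] Fix the data distribution, the loss and the regularizer. How large can the squared distance between the trained model and $u^*$ be, over label functions with a given Lipschitz bound?

We show that $1/m$ is optimal if all Lipschitz, strongly convex losses are allowed. For smooth losses, including the squared loss and regularized cross-entropy, it can be improved. With at least four classes, the optimal exponent is $1/(m-\frac12)$.

The following setting is used throughout.

**Definition 1.2.** Let $\mathcal M\subset X=[0,1]^d$ be a compact smooth manifold without boundary, of dimension $m\ge3$. Let $\rho$ be a probability measure on $\mathcal M$ with a positive Lipschitz density, and let $\rho_n$ be the empirical measure of an i.i.d. sample $x_1,\dots,x_n$. The label set $Y\subset\mathbb R^D$ is compact and convex with nonempty interior. For example, $Y$ may be the probability simplex on $D+1$ classes, inside its affine hull. Labels are given by a Lipschitz map $u_0:X\to Y$. All norms are Euclidean, and $\nu(g)=\int g\,d\nu$.

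Given $\lambda>0$ and $L_0\ge0$, the trained model $u_n$ is any minimizer, over $u:X\to Y$, of

$$J^n[u]=\rho_n\big(\ell(u,u_0)\big)+\mathcal R[u],\qquad \mathcal R[u]=\lambda(\operatorname{Lip}(u)-L_0)_+ .\tag{1}$$

The exponent comes from curvature in the label space. Suppose $u^*$ bends one coordinate onto a circle at full speed. Two points separated by $t$ along that coordinate and by $y$ across it satisfy the squared Lipschitz inequality with room of order $t^4+|y|^2$. So a sample point can be pushed a distance of order $\varepsilon$ off the circle if it is alone in a box of length $\sqrt\varepsilon$ and width $\varepsilon$. A fixed fraction of the points qualify when $\varepsilon^{m-1/2}=1/n$.

### 1.1 RELATED WORK ON CONVERGENCE RATES

The best earlier bound we know for (1) with vector labels is the discrepancy bound $n^{-1/m}$, whose exponent goes back to Dudley (1969). Zaichyk et al. (2019) give generalization bounds for vector-valued Lipschitz regression using covering numbers.

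Lower bounds for least squares with additive noise were proved by Birgé & Massart (1993) and, for convex regression, by Kur et al. (2020). For scalar Lipschitz regression with noise in dimension $m\geq 3$, Peng (2026) obtained a sup-norm lower bound, and Wang (2026) showed that the worst-case squared risk is of order $n^{-1/m}$. Both use a fine triangular wave which exhausts the Lipschitz constant, together with a gradient energy estimate. We use this device in Lemma 2.5. In (1) there is no noise to fit, so the incentive to abandon the wave must come from elsewhere. The circle supplies it.

### 1.2 RELATED WORK ON OPTIMAL TRANSPORT

Linearizing (1) gives a Kantorovich–Rubinstein problem for a vector measure, of the kind studied by Ciosmak (2019). For scalar measures with disjoint compact supports in $\mathbb R^d$, $d\ge5$, Manole & Niles-Weed (2021) proved the rate $n^{-2/d}$ for the empirical transport cost. Like Chizat et al. (2020), they use the entropy of semiconcave potentials. Our upper bound uses this idea in $m-1$ directions and a rigidity estimate in the remaining one.

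Averaging a coarsely Lipschitz map, as in Lemma A.2, is an idea found in Begun (1999). Lemma 2.6 is an anisotropic form of the Fourier argument of Bobkov & Ledoux (2021).

### 1.3 NOTATION AND STANDARD TOOLS

Constants $C,c>0$ may depend on $\mathcal M,\rho,Y,\ell,\lambda,L_0$ and the bound $L_1$ on $\operatorname{Lip}(u_0)$. We always take $n$ large. *With high probability* means with probability at least $1-C\exp(-cn^{1/5})$.

By Kirszbraun's theorem and projection onto $Y$, a Lipschitz map from a subset of $\mathbb R^d$ to $Y$ extends to $\mathbb R^d$ with the same constant. We make such extensions without comment.

McDiarmid's inequality says that if changing one sample point changes a statistic by at most $C/n$, then the statistic deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$.

Let $H(\zeta)$ denote the logarithm of the sup-norm covering number at radius $\zeta$. Bounded 1-Lipschitz functions on a fixed $k$-dimensional cube or compact manifold have $H(\zeta)\le C\zeta^{-k}$. The convex ones on a cube have $H(\zeta)\le C\zeta^{-k/2}$ (Bronshtein, 1976). For a class $\mathcal F$ bounded by $B$, a fixed weight $\omega$, and $0\le\zeta_0\le B$, symmetrization and chaining give

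$$\mathbb E\sup_{\phi\in\mathcal F}|(P_n-P)(\omega\phi)|\le C\zeta_0P(|\omega|)+C\sqrt{\frac{P(\omega^2)}n}\Big(B+\int_{\zeta_0}^B\sqrt{H(\zeta)}\,d\zeta\Big),\tag{2}$$

where $P_n$ is the empirical measure of $P$ (van der Vaart & Wellner, 1996).

## 2 LIPSCHITZ REGULARIZATION AND SHARP RATES

### 2.1 LIMITING PROBLEM

The limit $u^*$ minimizes

$$J[u]=\rho\big(\ell(u,u_0)\big)+\mathcal R[u].\tag{3}$$

For the losses below it is unique on $\mathcal M$ (Oberman & Calder, 2018, Theorem A.1). Set $\varepsilon_n=n^{-2/(2m-1)}$. Let $\bar\varepsilon_n=\varepsilon_n$ if $m\ge4$, and $\bar\varepsilon_n=\varepsilon_n\log n$ if $m=3$.

### 2.2 LOSS FUNCTION ASSUMPTIONS

**Assumption 2.1.** The loss $\ell:Y\times Y\to[0,\infty)$ is Lipschitz, vanishes on the diagonal, and is strongly convex in its first argument with parameter $\theta>0$. We call it *smooth* if it is $C^2$ on a neighbourhood of $Y\times Y$.

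*Example* 2.2. The squared loss is smooth. So is the regularized cross-entropy $-\sum_i(z_i+\epsilon)\log\frac{y_i+\epsilon}{z_i+\epsilon}$ on the simplex.

### 2.3 LOWER BOUND FOR SMOOTH LOSSES

**Theorem 2.3** (Lower bound). *Let $\ell$ be smooth, $D\ge3$ and $0<L_0<L_1$. For every large $n$ there is a $u_0$ with $\operatorname{Lip}(u_0)\le L_1$ such that, with high probability, every minimizer of (1) satisfies*
$$\rho(|u_n-u^*|^2)\ge c\,n^{-2/(2m-1)}.$$

The label function depends on $n$ but not on the sample. This suffices to limit any bound that is uniform over $\operatorname{Lip}(u_0)\le L_1$, as that of Oberman & Calder is.

Dilating $X$ and translating $Y$, we may assume $L_0=1$ and $0\in\operatorname{int}Y$. The construction uses a small length $a$. In this subsection and in §§A.1–A.2, $C$ and $c$ are independent of $a$ and of the other parameters we choose, except in probability bounds.

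Take Fermi coordinates $q=(t,q')\in\mathbb R\times\mathbb R^{m-1}$ about a piece of hypersurface in $\mathcal M$. The metric is $dt^2+dq'\cdot A(q)\,dq'$, and a linear change of $q'$ gives $I\le A\le(1+Ca)I$ on $B_{3a}=\{|q|<3a\}$. The density $\varrho$ of $\rho$ in these coordinates is Lipschitz, with $c\le\varrho\le C$.

Define $\Psi=(\Psi_1,\Psi'):\mathcal M\to\mathbb R^m$ to be $q$ on $B_a$, $(2a-|q|)q/|q|$ on $B_{2a}\setminus B_a$, and zero elsewhere. It is 1-Lipschitz for the geodesic distance. For $0<\delta\le a$, the circle and the wave are
$$\gamma(t)=a\big(\cos(t/a),\sin(t/a)\big),\qquad b=(1-a)\operatorname{dist}(\Psi_2,2\delta\mathbb Z).$$
Let $\chi=\chi_0(q/a)$, where $\chi_0\in C_c^\infty(B_1;[0,1])$ equals one on $B_{3/4}$. Write $\|g\|_a^2=a^{-m}\int_{B_a}|g|^2dq$.

We need three lemmas, which are proved in §A.1. The first measures the room left by the circle.

**Lemma 2.4.** *For small $a$, the differences between any two points of $\mathcal M$ satisfy*
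$$|\Delta x|^2\ge|\Delta(\gamma\circ\Psi_1)|^2+(1-a)|\Delta\Psi'|^2+\frac{|\Delta\Psi_1|^4}{20a^2}.$$

The second shows that following the wave leaves little room in the $q_2$ direction.

**Lemma 2.5.** *Write $u=(\tilde u,u_D)\in\mathbb R^{D-1}\times\mathbb R$. If $\operatorname{Lip}(u)\le1+a$ and $\|u_D-b\|_a\le a^2\delta$, then $\|\chi\,\partial_2\tilde u\|_a\le C\sqrt a$.*

The third bounds the discrepancy of functions with two small derivatives.

**Lemma 2.6.** *Let $|\omega|\le1$ be measurable and $\alpha,\beta>0$. Let $W$ be the supremum of $|(\rho_n-\rho)(\omega g)|$ over functions $g$ that vanish outside $B_a$, are 1-Lipschitz in $q$, and satisfy $\|\partial_1g\|_a\le\alpha$ and $\|\partial_2g\|_a\le\beta$. Then*
$$\mathbb EW\le Ca^m(\alpha\sqrt\beta/n)^{1/m}.$$

*Proof of Theorem 2.3.* Set $\varepsilon=(na^m)^{-2/(2m-1)}$ and $\delta=\eta\sqrt\varepsilon$. We choose small constants $a,\mu,\eta$ in that order, and then take $n$ large.

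*Step 1: the labels.* Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^D$. Define
$$u^*=(\gamma\circ\Psi_1,0,\dots,0,b),\qquad F=-a\varrho^{-1}\partial_t\big(\chi^2\gamma'(t)\big),$$
with $F=0$ outside $B_a$. By Lemma 2.4, $u^*$ is 1-Lipschitz. We have $|F|\le C\chi$, $\operatorname{Lip}(F)\le C/a$ and $F\cdot\gamma=a\chi^2/\varrho$. For Lipschitz $u$ and $w=u-u^*$, integration by parts gives

$$\rho(F\cdot w)=-a^{m+1}\mathcal E[u],\qquad \mathcal E[u]:=a^{-m}\int\chi^2(1-\gamma'\cdot\partial_tu)\,dq.\tag{4}$$

At interior points of $Y$ we have $\nabla_1\ell(y,y)=0$, so $\nabla_2\nabla_1\ell(y,y)=-\nabla_1^2\ell(y,y)$ is invertible. The implicit function theorem gives a $C^1$ map $\Xi$ near $(0,0)$ with $\Xi(y,0)=y$ and $\nabla_1\ell(y,\Xi(y,\xi))=-\xi$. Put $u_0=\Xi(u^*,\mu F)$ on $\mathcal M$. For small $\mu$ we have $\operatorname{Lip}(u_0)\le L_1$, $|u_0-u^*|\le C\mu$, and

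$$-\mu F\cdot w\le\ell(u,u_0)-\ell(u^*,u_0)\le-\mu F\cdot w+C|w|^2.\tag{5}$$

Since $\mathcal E[u]\ge-C(\operatorname{Lip}(u)-1)_+$, equations (4) and (5) show that $u^*$ minimizes (3) when $\mu$ is small.

Moreover, $\operatorname{Lip}(u_n)\le1$. Indeed, $J^n[u_n]\le J^n[u^*]\le C\mu^2$, so strong convexity gives
$$\rho_n(|\nabla_1\ell(u_n,u_0)|)\le C\rho_n(|u_n-u_0|)\le C\mu.$$
If $\operatorname{Lip}(u_n)>1$, the derivative of $J^n[(1-s)u_n]$ at $s=0$ would be at most $C\mu-\lambda<0$.

*Step 2: a competitor without the wave.* Call $x_i$ isolated if $a/2\le|q(x_i)|\le3a/4$ and no other sample point satisfies both $|\Delta\Psi_1|\le a\sqrt\varepsilon$ and $|\Delta\Psi'|\le a\varepsilon$. Over the annulus $a/4<|\Psi|<a$, the map $\Psi$ has two sheets with Jacobians bounded below. The excluded set therefore has measure at most $Ca^m\varepsilon^{m-1/2}=C/n$, and the expected number of isolated points is at least $ca^mn$.

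Moving one point changes this number by at most $C$, since an excluded box holds boundedly many mutually isolated points. So there are at least $ca^mn$ isolated points with high probability.

Set $v(x_i)=(1+s_i)\gamma(\Psi_1(x_i))$, where $s_i=\varepsilon/100$ at isolated points and $s_i=0$ otherwise. For two sample points,
$$|\Delta v|^2=a^2(s_i-s_j)^2+(1+s_i)(1+s_j)|\Delta(\gamma\circ\Psi_1)|^2.$$
This exceeds $|\Delta(\gamma\circ\Psi_1)|^2$ only if one of the points is isolated, and then by at most $10^{-4}a^2\varepsilon^2+\varepsilon|\Delta\Psi_1|^2/40$. If $|\Delta\Psi_1|>a\sqrt\varepsilon$, the excess is at most $|\Delta\Psi_1|^4/(20a^2)$. Otherwise $|\Delta\Psi'|>a\varepsilon$, and it is at most $(1-a)|\Delta\Psi'|^2$. By Lemma 2.4, $v$ is 1-Lipschitz.

On the sample, $|v-u^*|^2\le\delta^2+\varepsilon^2$ and $F\cdot(v-u^*)=s_ia\chi^2/\varrho$. Thus (5) gives, with $c_0>0$ independent of the parameters,

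$$J^n[v]-J^n[u^*]\le-c_0\mu a^{m+1}\varepsilon+C(\eta^2\varepsilon+\varepsilon^2).\tag{6}$$

*Step 3: maps near $u^*$ gain less.* Suppose $\operatorname{Lip}(u)\le1$ and $\|w\|_a\le a^2\delta$. Then $|w|\le Ca$ on $B_a$, so $g=F\cdot w$ is $C$-Lipschitz. Since $|\partial_tw|^2\le2(1-\gamma'\cdot\partial_tu)$, the product rule and Lemma 2.5 give
$$\|\partial_1g\|_a\le C\big(\sqrt\varepsilon+\sqrt{\mathcal E[u]}\big),\qquad\|\partial_2g\|_a\le C\sqrt a.$$
Apply Lemma 2.6 with $\omega=1$, $\alpha=\sqrt\varepsilon$ and $\beta=\sqrt a$. By McDiarmid's inequality, $W\le Ca^{m+1+1/(4m)}\varepsilon$ with high probability. On this event, (4) gives, for all such $u$,
$$\rho_n(g)\le-a^{m+1}\mathcal E[u]+CW\big(1+\sqrt{\mathcal E[u]/\varepsilon}\big)\le Ca^{1/(4m)}a^{m+1}\varepsilon.$$

Choose $a$ so that $Ca^{1/(4m)}\le c_0/2$. Then (5) yields $J^n[u]-J^n[u^*]\ge-\frac12c_0\mu a^{m+1}\varepsilon$. For small $\eta$, comparison with (6) shows that $u$ is not a minimizer. Hence $\|u_n-u^*\|_a>a^2\eta\sqrt\varepsilon$. $\square$

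### 2.4 MATCHING UPPER BOUND

**Theorem 2.7** (Upper bound). *Let $\ell$ be smooth, $D\ge1$, $L_0\ge0$ and $\operatorname{Lip}(u_0)\le L_1$. With high probability, every minimizer of (1) satisfies*
$$\rho(|u_n-u^*|^2)\le C\bar\varepsilon_n.$$

The main step is a bias estimate for the linearized problem, which is proved in §A.3.

**Proposition 2.8.** *For Lipschitz $f:\mathcal M\to\mathbb R^D$, let $\Phi(\nu)=\max_{u:X\to Y}\{\nu(f\cdot u)-\mathcal R[u]\}$. Then*
$$\mathbb E\,\Phi(\rho_n)\le\Phi(\rho)+C\bar\varepsilon_n,$$
*where $C$ depends on $f$ only through bounds on $\sup|f|$ and $\operatorname{Lip}(f)$.*

*Proof of Theorem 2.7.* Comparison with $u_0$ shows that $u_n$ and $u^*$ have Lipschitz constants at most $\max(L_0,L_1)$. Hence $f=-\nabla_1\ell(u^*,u_0)$ is bounded and $C$-Lipschitz. First-order optimality in (3) says that $\Phi(\rho)=\rho(f\cdot u^*)-\mathcal R[u^*]$. With $w=u_n-u^*$, strong convexity gives

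$$\tfrac\theta2\rho_n(|w|^2)+\big(J^n[u^*]-J^n[u_n]\big)\le\Phi(\rho_n)-\Phi(\rho)-(\rho_n-\rho)(f\cdot u^*).\tag{7}$$

Both terms on the left are nonnegative. By Proposition 2.8 and McDiarmid's inequality, the right side is at most $C\bar\varepsilon_n$ with high probability.

Partition $\mathcal M$ into at most $Cr^{-m}$ sets $S$ of diameter at most $r=\sqrt{\varepsilon_n}$. As $w$ is bounded and Lipschitz,
$$\rho(|w|^2)\le C\rho_n(|w|^2)+Cr^2+C\sum_S\big(\rho(S)-2\rho_n(S)\big)_+.$$
By Chebyshev's inequality each summand has mean at most $4/n$, and $r^{-m}/n=r^{m-1}\le r^2$. Applying McDiarmid's inequality to the sum completes the proof. $\square$

*Remark* 2.9. For the optimal value, the exponent already appears with a fixed label function and $D\ge2$. Steps 1 and 2 without the wave, together with Hoeffding's inequality for $J^n[u^*]$, give a $u_0$ independent of $n$ for which $\min J-\min J^n\ge c\varepsilon_n$ with high probability. By (7), this difference is at most $C\bar\varepsilon_n$ with high probability.

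### 2.5 LOWER BOUND FOR A NONSMOOTH LOSS

Under Assumption 2.1 alone, the argument of Oberman & Calder (2018), with (2) as the discrepancy estimate, gives $\rho(|u_n-u^*|^2)\le Cn^{-1/m}$ with high probability. This cannot be improved.

**Theorem 2.10.** *Let $D\ge2$, $L_0>0$ and $\ell(y,z)=|y_1-z_1|+|y-z|^2$. There is an $L_1$ such that, for every large $n$, some $u_0$ with $\operatorname{Lip}(u_0)\le L_1$ has the following property. With high probability, every minimizer of (1) satisfies*
$$\rho(|u_n-u^*|^2)\ge c\,n^{-1/m}.$$

The proof is in §A.2.

*Remark* 2.11. We do not decide whether the logarithm is needed when $m=3$, or whether Theorem 2.7 is sharp when $D\le2$. Dimensions $m\le2$ are not treated.

## A PROOFS

### A.1 PROOFS OF THE LEMMAS FOR THE LOWER BOUNDS

*Proof of Lemma 2.4.* Let $s=|\Delta\Psi|\le2a$. If $|\Delta x|<s$, the geodesic distance is at most $|\Delta x|+C|\Delta x|^3$, so $s^2\le|\Delta x|^2+Cs^4$. This inequality is trivial otherwise. Thus
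$$|\Delta x|^2\ge|\Delta\Psi_1|^2-C|\Delta\Psi_1|^4+(1-Ca^2)|\Delta\Psi'|^2.$$
Since $2(1-\cos x)\le x^2-x^4/15$ for $|x|\le2$, we also have
$$|\Delta(\gamma\circ\Psi_1)|^2\le|\Delta\Psi_1|^2-|\Delta\Psi_1|^4/(15a^2).$$
The claim follows for small $a$. $\square$

*Proof of Lemma 2.5.* Almost everywhere on $B_a$ we have $|\partial_2u|^2\le1+Ca$ and $|\partial_2b|=1-a$. Therefore
$$|\partial_2\tilde u|^2\le Ca-2\,\partial_2b\,\partial_2(u_D-b).$$
Let $S$ be the mollification of the square wave $\partial_2b$ at scale $a\delta$. It differs from $\partial_2b$ on a fraction at most $Ca$ of $B_a$, and $|\partial_2(\chi^2S)|\le C/(a\delta)$. Multiplying by $\chi^2$, replacing $\partial_2b$ by $S$, and integrating by parts gives
$$\|\chi\,\partial_2\tilde u\|_a^2\le Ca+C\|u_D-b\|_a/(a\delta)\le Ca.\qquad\square$$

*Proof of Lemma 2.6.* Let $\nu$ be the restriction of $\omega(\rho_n-\rho)$ to $B_a$, viewed as a measure on $\mathbb R^m$. Its expected total variation is at most $Ca^m$, and its Fourier transform satisfies $\mathbb E|\hat\nu(\xi)|^2\le Ca^m/n$.

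Let $g_s$ be the convolution of $g$, in the variables $q'$ only, with a Gaussian of standard deviation $s$. Then $|g-g_s|\le Cs$. With $\Theta(\xi)=\xi_1^2/\alpha^2+\xi_2^2/\beta^2+\xi_3^2$, Plancherel's identity gives $\int\Theta|\hat g|^2\le Ca^m$. Integrating first in $\xi_1$,
$$\int\frac{e^{-s^2|\xi'|^2}}{\Theta(\xi)}\,d\xi\le\pi\alpha\sqrt\beta\int\frac{e^{-s^2|\xi'|^2}}{|\xi_2\xi_3|^{1/2}}\,d\xi'=C\alpha\sqrt\beta\,s^{2-m}.$$
Fourier inversion and the Cauchy–Schwarz inequality, applied to $\nu(g_s)$, now give
$$\mathbb EW\le Ca^m\Big(s+\big(\alpha\sqrt\beta\,s^{2-m}/n\big)^{1/2}\Big).$$
Take $s^m=\alpha\sqrt\beta/n$. $\square$

### A.2 PROOF FOR THE NONSMOOTH LOSS

*Proof of Theorem 2.10.* We keep the notation of §2.3. Set $h=n^{-1/m}$ and $\delta=\eta\sqrt h$. For a large constant $M$, define
$$\bar u=(0,\dots,0,b),\qquad\sigma=h\,\chi_0(2q/a)\sin(Mt/h),\qquad u_0=\bar u+(\sigma,0,\dots,0).$$
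Then $\bar u$ is 1-Lipschitz and $\operatorname{Lip}(u_0)\le CM=:L_1$. Since $J[\bar u]$ and $J^n[\bar u]$ are at most $2h$, both $u^*$ and $u_n$ are $(1+a)$-Lipschitz for large $n$.

Let $u$ be $(1+a)$-Lipschitz, $w=u-\bar u$, $g=\chi w_1$, and $\omega=\operatorname{sign}\sin(Mt/h)$. Since $\omega\chi$ is a subgradient of $|\cdot|$ at $\sigma$,

$$\ell(u,u_0)-\ell(\bar u,u_0)\ge-\omega g+\tfrac12|w|^2-2h^2.\tag{8}$$

The function $\omega$ has a primitive in $t$ bounded by $\pi h/M$, so integration by parts gives $|\rho(\omega g)|\le Ch/M$. Integrating (8) with $u=u^*$, we obtain

$$\rho(|u^*-\bar u|^2)\le Ch/M+4h^2.\tag{9}$$

As in Step 2, with high probability at least $ca^mn$ sample points have $|\sigma(x_i)|\ge h/2$ and no other sample point within distance $2h$. Set $v(x_i)=(\sigma(x_i),0,\dots,0)$ at these points and $v(x_i)=0$ at the others. Then $v$ is 1-Lipschitz, and
$$J^n[v]-J^n[\bar u]\le-c_0a^mh+\eta^2h.$$

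If $\|w\|_a\le a^2\delta$, then $g$ is $C$-Lipschitz and $\|\partial_2g\|_a\le C\sqrt a$ by Lemma 2.5. Apply Lemma 2.6 with $\alpha=1$ and $\beta=\sqrt a$, and then McDiarmid's inequality. By (8), with high probability all such $u$ satisfy
$$J^n[u]-J^n[\bar u]\ge-Ca^{m+1/(4m)}h-Ch/M-2h^2.$$
Choose $a$ small, then $\eta$ small, then $M$ large. The last two displays force $\|u_n-\bar u\|_a>a^2\eta\sqrt h$. Increasing $M$ if necessary, (9) and the triangle inequality finish the proof. $\square$

### A.3 PROOFS FOR THE UPPER BOUND

We now prove Proposition 2.8. Put $r=n^{-1/(2m-1)}$, so that $r^2=\varepsilon_n$. Dividing $f$ and $\lambda$ by a constant, assume $|f|\le1$. Comparison with a constant map shows that the maximizers defining $\Phi$ are $C$-Lipschitz.

We first show that Lipschitz constraints at distances below a multiple of $r$ can be dropped at cost $O(r^2)$. Duality then gives a network of long edges which certifies the value $\Phi(\rho)$. The network yields upper envelopes for $f\cdot u$ whose average exceeds the certified value by $O(r^2)$. On cubes of side $r$, these envelopes have no more entropy than Lipschitz functions of $m-1$ variables.

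Let $\Pi:\mathbb R^d\to\mathcal M$ be a Borel nearest-point map, and let $P_x$ be the orthogonal projection onto $T_x\mathcal M$. Write $\Pi_z(x)=\Pi(x+z)$ for $x\in\mathcal M$. Near $\mathcal M$, the map $\Pi$ agrees with a smooth compactly supported map $\tilde\Pi$, and $\nabla\tilde\Pi(x)=P_x$ on $\mathcal M$. Hence, for all $x\in\mathcal M$ and $z\in\mathbb R^d$,

$$|\Pi_z(x)-x-P_xz|\le C|z|^2.\tag{10}$$

Below, $z_0>0$ is a small constant depending on $\mathcal M$.

**Lemma A.1.** *Let $Z$ be a symmetric random vector with $\mathbb E|Z|^2\le Cr^2$. Let $F$ be $C$-Lipschitz on $\mathcal M$ with $|F|\le C$. For every bounded Borel $v$,*
$$\big|\mathbb E\,\rho\big(F\cdot(v\circ\Pi_Z-v)\big)\big|\le C\min\{r\|v\|_\infty,\ r^2\operatorname{Lip}(v)\}.$$

*Proof.* For $|z|\le z_0$, $\Pi_z$ is a diffeomorphism within $C|z|$ of the identity in $C^1$. Since $F$ and the density are Lipschitz, a change of variables gives
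$$|\rho(F\cdot(v\circ\Pi_z-v))|\le C|z|\,\|v\|_\infty.$$
Apply this to $v-v\circ\Pi_z^{-1}$, and note that $\Pi_z^{-1}=\Pi_{-z}+O(|z|^2)$ by (10). We obtain
$$|\rho(F\cdot(v\circ\Pi_z+v\circ\Pi_{-z}-2v))|\le C|z|^2\operatorname{Lip}(v).$$
Both bounds are trivial for $|z|>z_0$. Now take expectations. $\square$

**Lemma A.2.** *Let $L\le C$, and let $v:\mathcal M\to Y$ be Borel with $|v(x)-v(x')|\le L|x-x'|$ whenever $|x-x'|\ge9r$. Then*
$$\rho(f\cdot v)-\lambda(L-L_0)_+\le\Phi(\rho)+Cr^2.$$

*Proof.* Let $Z\sim N(0,(18r)^2I_d)$, $V=v\circ\Pi$ and $\bar v(x)=\mathbb EV(x+Z)\in Y$. We claim that $\bar v$ is $(L+Cr^2)$-Lipschitz on $\mathcal M$.

First suppose $|x-x'|\ge18r$. The map $z\mapsto\tilde\Pi(x+z)-\tilde\Pi(x'+z)$ equals $x-x'$ at zero, and its first two derivatives are $O(|x-x'|)$. Its length is therefore at least $9r$ for $|z|\le z_0$. Since $\mathbb EZ=0$, its mean square at $Z$ is at most $(1+Cr^2)|x-x'|^2$. The event $|Z|>z_0$ has probability $O(e^{-c/r^2})$, so the claim holds for this pair.

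Next suppose $0<|x-x'|<18r$. Let $e$ be the direction of the segment $[x,x']$, and let $p$ lie on it. Then $\operatorname{dist}(p,\mathcal M)\le Cr^2$ and $|P_xe-e|\le Cr$. By Taylor expansion,

$$\mathbb E|\nabla\tilde\Pi(p+Z)e|^2\le1+Cr^2,\qquad|\nabla\tilde\Pi(p+z)e-e|\le\tfrac12\quad(|z|\le2z_0).\tag{11}$$

Let $\phi$ be the density of $Z\cdot e$, and let $Z'$ be the part of $Z$ orthogonal to $e$. Independently of $Z'$, take $A,B\ge0$ with $\mathbb P(A>t)=\mathbb P(B>t)=\phi(t)/\phi(0)$ for $t\geq 0$. Couple them by opposite quantiles. Then $A+B$ is at least their common median, which exceeds $18r$. We have $\phi(t)=\phi(0)\mathbb P(-A<t<B)$, and differentiating the Gaussian gives
$$\partial_e\bar v(p)=\phi(0)\,\mathbb E\big[V(p+Z'+Be)-V(p+Z'-Ae)\big].$$
When $A,B,|Z'|\le z_0$, the two points project to points at least $9r$ apart, by (11). The remaining event is exponentially unlikely. Thus
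$$|\partial_e\bar v(p)|\le L\phi(0)\,\mathbb E\int_{-A}^B|\nabla\tilde\Pi(p+Z'+te)e|\,dt+Cr^2=L\,\mathbb E|\nabla\tilde\Pi(p+Z)e|+Cr^2.$$
By (11) this is at most $L+Cr^2$, which proves the claim.

Passing through a third point shows that $|v(x)-v(x')|\le C(|x-x'|+r)$ for all pairs, so $|v-\bar v|\le Cr$ on $\mathcal M$. Apply the first bound of Lemma A.1 to $v-\bar v$ and the second to $\bar v$. Adding them gives $|\rho(f\cdot(\bar v-v))|\le Cr^2$. Finally, use $\bar v|_{\mathcal M}$ as a competitor in $\Phi(\rho)$. $\square$

Let $p_1,\dots,p_N$ be a maximal $r^3/2$-separated subset of $\mathcal M$, so that $N\le Cr^{-3m}$. Its Voronoi cells have diameters at most $r^3$ and masses $0<\mu_j\le Cr^{3m}$. Write
$$f_j=f(p_j),\qquad P_j=P_{p_j},\qquad l_{jk}=|p_k-p_j|,\qquad e_{jk}=(p_k-p_j)/l_{jk}.$$
Let $h_Y(R)=\max_{y\in Y}R\cdot y$.

**Lemma A.3.** *There are weights $T_{jk}=T_{kj}\ge0$ and unit vectors $\tau_{jk}=-\tau_{kj}\in\mathbb R^D$ with the following properties. At most $DN+1$ unordered pairs, called edges, have $T_{jk}>0$, and all of them have $l_{jk}\ge8r$. With $R_j=\mu_jf_j+\sum_kT_{jk}\tau_{jk}$ and $\Lambda=\sum_{j<k}T_{jk}l_{jk}$,*
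$$\Lambda\le\lambda,\qquad\sum_jh_Y(R_j)+L_0\Lambda\le\Phi(\rho)+Cr^2.$$

*Proof.* For $v\in Y^N$, let $L(v)$ be the maximum of $|v_k-v_j|/l_{jk}$ over pairs with $l_{jk}\ge8r$. Consider maximizing
$$\sum_j\mu_jf_j\cdot v_j-\lambda(L(v)-L_0)_+.$$
A maximizer has $L(v)\le C$. Its piecewise constant extension satisfies the hypothesis of Lemma A.2 with constant $(1+r^2)L(v)$. So the maximum is at most $\Phi(\rho)+Cr^2$.

We can write
$$\lambda(L(v)-L_0)_+=\max_\sigma\sum_{j<k}\big(\sigma_{jk}\cdot(v_k-v_j)-L_0|\sigma_{jk}|l_{jk}\big),$$
where $\sigma$ is antisymmetric, is supported on these pairs, and satisfies $\sum_{j<k}|\sigma_{jk}|l_{jk}\le\lambda$. The minimax theorem gives the two inequalities, with $\sigma_{jk}=T_{jk}\tau_{jk}$.

For fixed $\tau$, the vector $(R_1,\dots,R_N,\Lambda)\in\mathbb R^{DN+1}$ is affine in $T\ge0$. By Carathéodory's theorem for cones, the same vector is attained with at most $DN+1$ nonzero weights. $\square$

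This network is deterministic. Let $N_j$ be the larger of one and the degree of node $j$. Then $\sum_j\mu_jN_j\le C$. Define
$$\pi_{jk}=T_{jk}/l_{jk},\qquad\kappa_j=\sum_k\pi_{jk},\qquad\pi_j=\max_k\pi_{jk},$$
and let $k(j)$ attain the maximum. Put $\tau_j=\tau_{jk(j)}$. Smoothness of $\mathcal M$ provides a unit vector $e_j\in T_{p_j}\mathcal M$ with $|e_j-e_{jk(j)}|\le Cl_{jk(j)}$. At nodes without edges, $\tau_j$ and the tangent vector $e_j$ are arbitrary unit vectors. Set
$$s_j=\min\{r,\mu_j/\kappa_j\},\qquad\alpha_j=\min\{2,\mu_j/(r\pi_j)\},$$
with $1/0=\infty$. Since $\kappa_j\le N_j\pi_j$, we have $\alpha_j\le2N_js_j/r$.

Let $u:\mathbb R^d\to Y$ be $L$-Lipschitz, with $0<L\le C$, and put $U=u/L$. Write $P_jz=te_j+y$, where $y$ is tangent and orthogonal to $e_j$. We regard functions of $(t,y)$ as functions of $z$. With $c_j=\mu_j^{-1}\sum_kT_{jk}e_{jk}$, define
$$g_j(t,y)=f_j\cdot\big(U(p_j+te_j+y)-U(p_j)-t\tau_j\big),$$
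$$\hat g_j(t,y)=\max_{t',\xi}\Big\{g_j(t',y+\xi)-\alpha_j|t'-t|+c_j\cdot\xi-\frac K{s_j}|\xi|^2\Big\}.$$
Here $t'$ ranges over $I(t)=r\lfloor t/r\rfloor+[0,r]$, and $\xi$ over tangent vectors orthogonal to $e_j$. Clearly $\hat g_j\ge g_j$.

From now on, $Z$ has density $\varphi(z)$ proportional to $e^{-|z|/r}$ on $\mathbb R^d$.

**Lemma A.4.** *If $K$ is a sufficiently large constant, then for every such $u$,*
$$\sum_j\mu_j\big(f_j\cdot u(p_j)+L\,\mathbb E\hat g_j(Z)\big)\le\sum_jh_Y(R_j)+L\Lambda+Cr^2.$$

*Proof.* Choose measurable maximizers $t_j'(z),\xi_j(z)$. Each $\xi_j$ is bounded. Put $\tilde p_j(z)=p_j+P_jz+\xi_j(z)$.

Let $A_j$ and $B_j=A_j+re_j$ be the endpoints of the segment $p_j+I(t)e_j+y+\xi_j$, and set
$$\delta_j(z)=r-\tau_j\cdot(U(B_j)-U(A_j))\ge0.$$
Since $U$ is 1-Lipschitz, on any subsegment of length $s$ we have $|\Delta U-s\tau_j|^2\le2s(s-\tau_j\cdot\Delta U)\le2s\delta_j$. Taking $s=|t_j'-t|$,

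$$|g_j(t_j',y+\xi_j)-g_j(t,y+\xi_j)|\le\min\{2s,\sqrt{2s\delta_j}\}\le\alpha_js+\frac{r\pi_j\delta_j}{2\mu_j}.\tag{12}$$

Define $\psi_{jk}(x)=e_{jk}\cdot x-\tau_{jk}\cdot U(x)$ and $G_{jk}=\psi_{jk}(\tilde p_k)-\psi_{jk}(\tilde p_j)$, so that $G_{jk}=G_{kj}$. By (12), the definition of $R_j$, and $\mu_j/s_j\ge\kappa_j$,
$$\begin{aligned}\mu_j\big(f_j\cdot U(p_j)+\hat g_j\big)\le{}&\frac{h_Y(R_j)}L+\sum_kT_{jk}\big(\psi_{jk}(\tilde p_j)-e_{jk}\cdot(p_j+P_jz)\big)\\&-\mu_jt\,f_j\cdot\tau_j-K\kappa_j|\xi_j|^2+\tfrac12r\pi_j\delta_j.\end{aligned}$$
Sum over $j$ and average over $z=Z$. The terms linear in $z$ vanish, and the double sum becomes $\Lambda-\sum_{j<k}T_{jk}\mathbb EG_{jk}$. It therefore suffices to prove

$$\tfrac12\sum_jr\pi_j\,\mathbb E\delta_j\le\sum_{j<k}T_{jk}\,\mathbb EG_{jk}+C\sum_j\kappa_j\,\mathbb E|\xi_j|^2+Cr^2,\tag{13}$$

with $C$ independent of $K$.

For any $l>0$ and any $x,x'$,

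$$\psi_{jk}(x')-\psi_{jk}(x)\ge e_{jk}\cdot(x'-x)-|x'-x|\ge-\frac{|x'-x-le_{jk}|^2}{2l}.\tag{14}$$

Put $\eta_{jk}=\mathbb E|\xi_j|^2+\mathbb E|\xi_k|^2+r^2l_{jk}^2$. Since $\|P_k-P_j\|\le Cl_{jk}$, inequality (14) with $l=l_{jk}$ bounds the negative part of $G_{jk}$. Thus

$$\mathbb E(G_{jk})_+\le\mathbb EG_{jk}+C\eta_{jk}/l_{jk}.\tag{15}$$

Now suppose $\pi_j>0$, and let $k=k(j)$ and $z^-=z-2re_j$. We split $G_{jk}(z^-)$ along the path
$$\tilde p_j(z^-),\quad A_j(z),\quad B_j(z),\quad\tilde p_k(z^-).$$
The middle piece contributes $\delta_j(z)-\frac r2|e_j-e_{jk}|^2$. With $t_0=t-r\lfloor t/r\rfloor$, the displacements along the other two pieces are
$$(2r-t_0)e_j+\xi_j(z)-\xi_j(z^-),$$
$$l_{jk}e_{jk}-(3r-t_0)e_j+(P_k-P_j)z^-+\xi_k(z^-)-\xi_j(z).$$
Apply (14) to them with $l=2r-t_0$ and $l=l_{jk}-3r+t_0$, both of which are at least $r$. This gives
$$\delta_j(z)\le G_{jk}(z^-)+\frac Cr\Big(|\xi_j(z)|^2+|\xi_j(z^-)|^2+|\xi_k(z^-)|^2+(r+|z|)^2l_{jk}^2\Big).$$
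Since $\varphi(z)\le8\varphi(z^-)$, it follows that $r\,\mathbb E\delta_j\le8r\,\mathbb E(G_{jk})_++C\eta_{jk}$.

Each edge is selected by at most two nodes, and $8r\pi_{jk}\le T_{jk}$. By (15), the left side of (13) is therefore at most $\sum_{j<k}(T_{jk}\mathbb EG_{jk}+C\pi_{jk}\eta_{jk})$. Finally,
$$\sum_{j<k}\pi_{jk}\eta_{jk}=\sum_j\kappa_j\mathbb E|\xi_j|^2+r^2\Lambda,$$
which proves (13). $\square$

We fix this value of $K$.

**Lemma A.5.** *Let $B\ge r$. Consider the functions $\phi(t,y)$ on a cube of side $r$ that are bounded by $B$, are $\alpha_j$-Lipschitz in $t$ and 1-Lipschitz in $y$, and for which $\phi+K|y|^2/s_j$ is convex in $y$. For $0<\zeta\le B$, this class satisfies*
$$H(\zeta)\le CN_j(r/\zeta)^{m-1}+C\log(2B/\zeta).$$

*Proof.* The logarithm accounts for the value at the centre and for the range $\zeta\ge r$. So assume $|\phi|\le Cr$ and $\zeta<r$. It suffices to approximate $\phi$ on $1+CN_js_j/\zeta$ slices of constant $t$. If $\zeta\ge s_j$, the Lipschitz entropy bound on each slice gives the result.

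If $\zeta<s_j$, first approximate each slice to accuracy $s_j$, at entropy cost $C(r/s_j)^{m-1}$. Then divide it into at most $C(r/s_j)^{m-1}$ cubes of side comparable to $s_j$. On a cube with centre $y_0$, the function $\phi+K|y-y_0|^2/s_j$ is convex, $C$-Lipschitz, and within $Cs_j$ of a known constant. By Bronshtein's bound, the total entropy is at most
$$CN_j\,\frac{s_j}\zeta\Big(\frac r{s_j}\Big)^{m-1}\Big(\frac{s_j}\zeta\Big)^{(m-1)/2}\le CN_j\Big(\frac r\zeta\Big)^{m-1},$$
because $m\ge3$. $\square$

*Proof of Proposition 2.8.* Let $u$ range over $C$-Lipschitz maps into $Y$, and put $L=\max\{\operatorname{Lip}(u),r^2\}$ and $G=f\cdot u$. Call a term *negligible* if its absolute value is bounded, uniformly in $u$, by a random variable of mean $O(\bar\varepsilon_n)$.

*Step 1: sharing the sample among the nodes.* Let $\tilde\rho=\sum_j\mu_j\varphi(\cdot-p_j)$. For $x$ in the $j$th cell,

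$$|\Pi_z(x)-\Pi_z(p_j)|\le C(r^3+|z|^2).\tag{16}$$

By (16), Lemma A.1 with scalar $F=1$, and Kantorovich duality, the image of $\tilde\rho$ under $\Pi$ is within $Cr^2$ of $\rho$ in the 1-Wasserstein distance. We can therefore take i.i.d. pairs $(x_i,\tilde x_i)$ with $\tilde x_i\sim\tilde\rho$ and $\mathbb E|x_i-\Pi\tilde x_i|\le Cr^2$. Define
$$\nu_j=\frac1n\sum_{i=1}^n\frac{\varphi(\tilde x_i-p_j)}{\tilde\rho(\tilde x_i)}\,\delta_{\tilde x_i-p_j}.$$
Then $\mathbb E\nu_j$ is the law of $Z$. Up to a negligible term,

$$\rho_n(G)=\sum_j\mu_j\int G(\Pi_z(p_j))\,d\nu_j(z).\tag{17}$$

To control variances, let
$$V_j^2=\int\frac{(1+|z|/r)^{m+3}\varphi(z)^2}{\tilde\rho(p_j+z)}\,dz.$$
The weights $\mu_j\varphi(x-p_j)/\tilde\rho(x)$ sum to one, so
$$\sum_j\mu_jV_j^2\le Cr^{-d}\int e^{-\operatorname{dist}(x,\mathcal M)/(2r)}\,dx\le Cr^{-m}.$$
Using the Cauchy–Schwarz inequality and $n=r^{1-2m}$, we get

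$$n^{-1/2}\sum_j\mu_j\sqrt{N_j}\,V_j\le Cr^{(m-1)/2}\le Cr.\tag{18}$$

*Step 2: the lower order terms.* With $d_j(z)=f(\Pi_z(p_j))-f_j$, estimate (10) gives
$$G(\Pi_z(p_j))=G(p_j)+Lg_j(z)+Lt\,f_j\cdot\tau_j+u(p_j)\cdot d_j(z)+O(|z|^2).$$
Insert this into (17). The remainder is negligible. The functions $t$ and $d_j$ are $O(|z|)$ and do not depend on $u$. Their $\nu_j$-integrals have standard deviation at most $CrV_j/\sqrt n$, so their fluctuations are negligible by (18). The mean of $t$ is zero. Also, $\sum_j\mu_ju(p_j)\cdot\mathbb Ed_j(Z)=O(r^2)$, by (16) and Lemma A.1 with $F=u$ and $v=f$.

Next consider $\sum_j\mu_jG(p_j)(\nu_j(1)-1)$. By (18), replacing $G$ by an element of a minimal sup-norm $r$-net of its class changes this sum negligibly. The sum is the empirical process of the $\tilde x_i$, evaluated at
$$x\mapsto\sum_j\mu_j\varphi(x-p_j)G(p_j)/\tilde\rho(x).$$
This function depends on $G$ through a sup-norm contraction. On the net we can thus use (2) with $\zeta_0=0$ and $H(\zeta)\le C\max(\zeta,r)^{-m}$. The resulting bound is $Cn^{-1/2}r^{1-m/2}\le Cr^2$.

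Up to negligible terms, we have shown that

$$\rho_n(G)=\sum_j\mu_j\big(G(p_j)+L\,\nu_j(g_j)\big).\tag{19}$$

*Step 3: the envelopes.* Tile the $(t,y)$ space of node $j$ by the half-open cubes $Q$ of the lattice $r\mathbb Z^m$, and let $\langle Q\rangle=1+\operatorname{dist}(0,Q)/r$. On each $Q$, the envelope $\hat g_j$ is $\alpha_j$-Lipschitz in $t$ and 1-Lipschitz in $y$. Substituting $y'=y+\xi$ shows that $\hat g_j+K|y|^2/s_j$ is a supremum of affine functions of $y$, and hence is convex.

On $Q$, set $\check g_j=\hat g_j-\inf_Q(\hat g_j-g_j)$. Then $g_j\le\check g_j\le\hat g_j$. Both $g_j$ and $\hat g_j$ oscillate by at most $Cr$ on $Q$, so $\check g_j$ belongs to the class $\mathcal F_{jQ}$ of Lemma A.5 with $B=Cr\langle Q\rangle$. Therefore
$$\nu_j(g_j)\le\mathbb E\hat g_j(Z)+\sum_QW_{jQ},\qquad W_{jQ}=\sup_{\phi\in\mathcal F_{jQ}}|(\nu_j-\mathbb E\nu_j)(\phi\mathbf 1_Q)|,$$
where the first expectation is over $Z$ only.

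Let $v_{jQ}^2$ be the integral of $\varphi(z)^2/\tilde\rho(p_j+z)$ over $\{P_jz\in Q\}$. Apply (2) with $\zeta_0=r^2$ and the entropy bound of Lemma A.5. The entropy integral is logarithmic when $m=3$, and is dominated by its lower endpoint when $m\ge4$. In both cases,
$$\mathbb EW_{jQ}\le Cr^2\,\mathbb P(P_jZ\in Q)+C\bar\varepsilon_n\,r^{-(m-1)/2}n^{-1/2}\sqrt{N_j}\,\langle Q\rangle v_{jQ}.$$
Since $\sum_Q\langle Q\rangle^{-m-1}\le C$, the Cauchy–Schwarz inequality gives $\sum_Q\langle Q\rangle v_{jQ}\le CV_j$. By (18), the term $\sum_j\mu_j\sum_QW_{jQ}$ is negligible.

Combine this with (19) and Lemma A.4, and then use Lemma A.3. Up to negligible terms,
$$\rho_n(f\cdot u)\le\sum_jh_Y(R_j)+L\Lambda\le\Phi(\rho)+(L-L_0)\Lambda\le\Phi(\rho)+\mathcal R[u].$$
Subtracting $\mathcal R[u]$, maximizing over $u$ and taking expectations proves the proposition. $\square$
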